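# Optimal Menus for Adherence-Aware Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best advice for a human decision-maker (HDM) depends on how often the advice is followed. We ask how many recommendation laws are needed to serve every adherence level. Exact optimality can require a number of laws exponential in the number of states. In contrast, for effective horizon $H$ and normalized rewards, the best menu of $N$ laws has a worst-case loss of order $\min\{1/N,\ \sqrt H\ln H/N^2\}$ over all finite systems. The upper and lower bounds match up to absolute constants, including the logarithm. The same factor $\sqrt H\ln H$ determines the asymptotic average cost of estimating the adherence level.

## I. Introduction

A decision-support system usually advises many people, and some of them listen more often than others. In the model of Grand-Clément and Pauphilet [1], an HDM implements a recommendation with probability $\theta$ and otherwise uses a baseline law. Faros, Dave, and Malikopoulos [2] estimate $\theta$ within a Q-learning algorithm and plot the resulting performance against $\theta$. Each point of such a plot is a different control problem. This raises the question of how many different laws are needed to follow the whole curve, or equivalently, into how many adherence tiers a population of HDMs must be divided.

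The known dependence on $\theta$ is mostly qualitative. It is shown in [1] that the optimal return is nondecreasing in $\theta$ and that the optimal law can be chosen piecewise constant. The same mixture of two laws appears in exploration-conscious reinforcement learning [3]. In [4], monotonicity is used to learn advice when adherence is unknown. We know of no earlier work that determines how many laws are needed.

Preparing a few solutions and selecting one after a parameter is revealed is known as finite adaptability [5]. Two general tools apply to it here. *(1) First-order perturbation:* With effective horizon $H$, the simulation lemma [6] shows that $N$ laws give a normalized loss of $O(H/N)$. *(2) Tangent approximation:* The optimal return becomes convex after adding a multiple of $H^2\theta^2$, so approximation by tangents [7] leads to $O(H^2/N^2)$. Neither tool uses the fact that the adviser may recommend the baseline action. Because of this option, following optimal advice is never harmful at any state.

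In this letter, we use that fact to find the exact order of the loss. Our contributions are the following.

1. The worst-case loss of the best menu of $N$ laws is of order $\min\{1/N,\sqrt H\ln H/N^2\}$ (Theorems 1 and 3). Thus, a small loss $\epsilon$ takes
$$\Theta\Big(\min\big\{1/\epsilon,\ H^{1/4}\sqrt{\ln H/\epsilon}\big\}\Big)$$
laws. If the selected law must be good from all initial states at once, the loss is instead of order $\min\{1,\sqrt H/N\}$.
2. If $\theta$ is uniformly distributed and is estimated from a large number $m$ of observations, the optimal average loss is of order $\sqrt H\ln H/m$ in the worst system (Theorems 2 and 3).
3. Zero loss can require exponentially many laws (Theorem 4).

Section II sets up the model. Section III constructs the menu and proves the upper bounds, Section IV gives the examples for the lower bounds, and Section V concludes.

## II. Modeling Framework

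### A. Problem Formulation

Consider a finite Markov decision process (MDP) $(\mathcal X,\mathcal U,P,R,\lambda)$ with initial state $x_0$ and baseline law $g^{\rm b}:\mathcal X\to\mathcal U$. A recommendation law is a map $g:\mathcal X\to\mathcal U$. Let $Y_0,Y_1,\dots$ be independent Bernoulli variables with mean $\theta\in[0,1]$. The HDM implements $U_t=g(X_t)$ if $Y_t=1$, and $U_t=g^{\rm b}(X_t)$ otherwise. The normalized return and its optimal values are
$$J(g,\theta;x)=(1-\lambda)\,\mathbb E^g_\theta\Big[\sum_{t\ge0}\lambda^tR(X_t,U_t)\,\Big|\,X_0=x\Big],$$
$$V_\theta(x)=\max_gJ(g,\theta;x),\qquad f(\theta)=V_\theta(x_0).$$
We abbreviate $J(g,\theta)=J(g,\theta;x_0)$. A *menu* is a set $G$ of recommendation laws.

**Problem 1.** Determine how large the following losses can be for given $\lambda$ and $N\geq1$:
$$\ell_N=\min_{|G|\le N}\ \sup_{\theta\in[0,1]}\ \min_{g\in G}\ \big[f(\theta)-J(g,\theta)\big],$$
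$$\ell_N^{\rm all}=\min_{|G|\le N}\ \sup_{\theta\in[0,1]}\ \min_{g\in G}\ \max_{x}\ \big[V_\theta(x)-J(g,\theta;x)\big].$$

**Problem 2.** Let $\theta$ be uniform on $[0,1]$. Suppose that $m$ independent adherence decisions are observed before deployment. Determine how large
$$e_m=\inf_{\hat g}\ \mathbb E\big[f(\theta)-J(\hat g,\theta)\big]$$
can be, where $\hat g$ ranges over all possibly randomized rules that map the observations to a law.

**Assumption 1.** The rewards lie in $[0,1]$, and $\lambda\in[1/2,1)$.

The first condition is a normalization, and the second excludes nearly myopic problems. We write
$$H=\frac1{1-\lambda},\qquad \Lambda=\sqrt H\,\ln H .$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Assumption 2.** The MDP and the baseline law are known when the laws are prepared.

This assumption isolates the effect of the adherence level from the cost of learning the dynamics.

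### B. Preliminary Results

For each $\theta$, the recommendation problem is an ordinary discounted MDP [1]. Its value is the unique bounded solution of
$$V_\theta(x)=\theta\max_uQ_\theta(x,u)+(1-\theta)Q_\theta(x,g^{\rm b}(x)),\tag{1}$$
where
$$Q_\theta(x,u)=(1-\lambda)R(x,u)+\lambda\sum_{x'}P(x'|x,u)V_\theta(x').$$
A law that is greedy for $Q_\theta$ is optimal from every state, even among randomized history-dependent policies. Let $g_\theta$ be the greedy law under a fixed tie-breaking order. Its advantage over the baseline is
$$A_\theta(x)=Q_\theta(x,g_\theta(x))-Q_\theta(x,g^{\rm b}(x))\in[0,1].$$

The next lemma is the performance-difference identity [8] for this model.

**Lemma 1.** *For all $\theta,\eta\in[0,1]$,*
$$J(g_\theta,\eta)=f(\theta)+(\eta-\theta)D_\theta(\eta),\qquad D_\theta(\eta):=\mathbb E^{g_\theta}_\eta\sum_{t\ge0}\lambda^tA_\theta(X_t)\in[0,H].\tag{2}$$

*Proof.* Telescoping gives
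$$J(g_\theta,\eta)-V_\theta(x_0)=\mathbb E_\eta^{g_\theta}\sum_{t\geq0}\lambda^t\big[Q_\theta(X_t,U_t)-V_\theta(X_t)\big].$$
By (1), the bracket has conditional mean $(\eta-\theta)A_\theta(X_t)$ given $X_t$. ∎

In particular, $f(\eta)\ge J(g_\theta,\eta)\ge f(\theta)$ for $\eta\ge\theta$, which recovers the monotonicity in [1]. The same holds from any initial state.

We also need some derivative bounds. Put $v=\eta(1-\eta)$. If $p(\eta)=\mathbb E_\eta\,\chi(Y_0,\dots,Y_{t-1})$ with $0\le\chi\le1$, then
$$v\,p'(\eta)=\mathbb E_\eta\Big[\chi\sum_{i<t}(Y_i-\eta)\Big],\qquad |p'|\le t,\qquad|p''|\le2t(t-1).\tag{3}$$
The identity follows by differentiating the Bernoulli weights. The inequalities follow by differentiating one coordinate at a time.

Let $T$ be an independent time with $\mathbb P(T=t)=(1-\lambda)\lambda^t$, so that $\mathbb E[T+1]=H$. Then
$$J(g,\eta;x)=\mathbb E\,R(X_T,U_T),\qquad D_\theta(\eta)=H\,\mathbb E\,A_\theta(X_T).$$
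Given the variables $Y_t$, the distribution of the trajectory does not depend on $\eta$. Thus, (3) and the Cauchy–Schwarz inequality yield
$$|\partial_\eta J(g,\eta;x)|\le\min\{H,\sqrt{H/v}\},\qquad|D_\theta'|\le H^2,\qquad|D_\theta''|\le4H^3.\tag{4}$$
Primes on $D_\theta$ always refer to its argument $\eta$.

## III. Menu Approach

We divide the adherence levels into tiers using two nondecreasing potentials. The first measures the growth of the optimal return, and the second measures relative changes in its slope.

**Definition 1.** Let
$$\kappa(\eta)=\min\Big\{H^2,\ (4+\ln H)\frac{1+\sqrt{2Hv}}{v}\Big\}.$$
The two potentials are
$$\Phi(\theta)=\theta+f(\theta),\qquad\Psi(\theta)=\ln\big(1+D_\theta(\theta)\big)+2\int_0^\theta\kappa(\eta)\,d\eta .$$
They take values in $[0,2]$ and $[0,B]$, respectively, where $B=\ln(1+H)+2\int_0^1\kappa$.

**Algorithm 1** (Menu construction).

1. Set $M=\lceil HN^2\rceil$.
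2. For each $\theta\in\{0,1/M,\dots,1\}$, solve (1) and evaluate $D_\theta(\theta)$.
3. Assign to each such $\theta$ the tier
$$\min\Big\{N-1,\ \Big\lfloor N\Big(\frac{\Phi(\theta)}4+\frac{\Psi(\theta)}{2B}\Big)\Big\rfloor\Big\}.$$
4. For each nonempty tier, put into the menu the law $g_\theta$ of its smallest level $\theta$.

### A. Proof of the Loss Bound

Since $A_\theta\ge0$, we can bound $D_\theta'$ relative to $D_\theta$ itself. The truncation in the proof is the one used for level-one inequalities for Boolean functions [9].

**Lemma 2.** *For all $\theta\in[0,1]$ and $\eta\in(0,1)$,*
$$|D_\theta'(\eta)|\le\kappa(\eta)\big(1+D_\theta(\eta)\big).$$
*Moreover, $B\le C\Lambda$.*

*Proof.* Let $Z=\sum_{t<T}(Y_t-\eta)$ and $\sigma=1+\sqrt{2Hv}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\,e^{\pm Z/\sigma}\le\sum_{t\ge0}(1-\lambda)\lambda^t(1+v/\sigma^2)^t=\frac1{1-\lambda Hv/\sigma^2}\le2 .$$
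Hence $\mathbb E\,e^{|Z|/\sigma}\le4$. Apply the inequality $y\le\ln H+e^y/H$ to $y=|Z|/\sigma$. Together with (3) and $0\le A_\theta\le1$, this gives
$$v|D_\theta'(\eta)|\le H\,\mathbb E\big[A_\theta(X_T)|Z|\big]\le\sigma\big(D_\theta(\eta)\ln H+4\big).$$
Combining this with $|D'_\theta|\le H^2$ proves the first claim.

For the second claim, use $\int_0^1v^{-1/2}d\eta=\pi$ and $1/v=1/\eta+1/(1-\eta)$. Since $\int_0^1\min\{H^2,1/\eta\}\,d\eta=1+2\ln H$, we obtain
$$\int_0^1\kappa\le(4+\ln H)\big(\pi\sqrt{2H}+2+4\ln H\big)\le C\Lambda .\qquad∎$$

Next, we bound the loss from using a law at a higher adherence level by a product of two increments.

**Lemma 3.** *Both potentials are nondecreasing, and for $\theta<\eta$,*
$$f(\eta)-J(g_\theta,\eta)\le\big(\Phi(\eta)-\Phi(\theta)\big)\,\min\{1,\Psi(\eta)-\Psi(\theta)\}.\tag{5}$$

*Proof.* Denote the two increments by $\Delta\Phi$ and $\Delta\Psi$. We have $\Delta\Phi>0$ because $f$ is nondecreasing. Lemma 1, with the two levels exchanged, gives
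$$f(\theta)\ge J(g_\eta,\theta)=f(\eta)-(\eta-\theta)D_\eta(\theta).$$
Thus $\Delta\Phi\le(\eta-\theta)(1+D_\eta(\theta))$. Applying Lemma 1 again,
$$0\le f(\eta)-J(g_\theta,\eta)=\Delta\Phi-(\eta-\theta)\big(1+D_\theta(\eta)\big)\le\Delta\Phi\Big(1-\frac{1+D_\theta(\eta)}{1+D_\eta(\theta)}\Big).$$
Integrating Lemma 2 gives
$$\ln(1+D_\theta(\eta))\ge\ln(1+D_\theta(\theta))-\int_\theta^\eta\kappa,$$
$$\ln(1+D_\eta(\theta))\le\ln(1+D_\eta(\eta))+\int_\theta^\eta\kappa .$$
The fraction above is therefore at least $e^{-\Delta\Psi}$, and
$$0\le f(\eta)-J(g_\theta,\eta)\le\Delta\Phi\,(1-e^{-\Delta\Psi}).$$
This proves both $\Delta\Psi\ge0$ and (5). ∎

**Theorem 1.** *For every finite MDP, baseline law, and $N\ge1$,*
$$\ell_N\le C\min\Big\{\frac1N,\ \frac{\sqrt H\ln H}{N^2}\Big\},\qquad\ell_N^{\rm all}\le\min\Big\{1,\ \frac{\pi\sqrt H}N\Big\}.$$
*The menu of Algorithm 1 attains the first bound.*

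*Proof.* Two grid points $\theta<\eta$ in the same tier satisfy
$$\frac{\Delta\Phi}4+\frac{\Delta\Psi}{2B}\le\frac1N .$$
Both terms are nonnegative, so $\Delta\Phi\le4/N$ and $\Delta\Phi\,\Delta\Psi\le2B/N^2$. By Lemma 3, the loss at every grid point is at most $\min\{4/N,2B/N^2\}$.

By (4), each function $f-J(g,\cdot)$ is $2H$-Lipschitz. Passing from the grid to $[0,1]$ therefore adds at most $2/N^2$. The first bound follows from $B\le C\Lambda$ and $\Lambda\ge\sqrt2\ln2$.

For the second bound, cut $[0,1]$ into $N$ intervals, on each of which $\sqrt{H/v}$ has integral $\pi\sqrt H/N$. Serve each interval with the law of its left endpoint $\theta$. For $\eta$ in that interval and any state $x$, Lemma 1 and (4) give
$$V_\eta(x)-J(g_\theta,\eta;x)\le V_\eta(x)-V_\theta(x)\le J(g_\eta,\eta;x)-J(g_\eta,\theta;x)\le\frac{\pi\sqrt H}N .$$
Finally, all returns lie in $[0,1]$. ∎

**Remark 1.** The proofs also cover a mixed baseline law. It suffices to replace $Q_\theta(x,g^{\rm b}(x))$ by the baseline average of $Q_\theta(x,\cdot)$, which keeps $A_\theta$ in $[0,1]$.

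### B. Estimated Adherence

Suppose that the HDM adhered in $K$ of the $m$ observations. The estimator in [2] is $K/m$. We use a randomized version, drawing $\hat\theta$ from the posterior distribution $\mathrm{Beta}(K+1,m-K+1)$. The symmetry used below is the usual one in the analysis of posterior sampling [10].

**Theorem 2.** *For every finite MDP, baseline law, and $m\geq1$,*
$$e_m\le\mathbb E\big[f(\theta)-J(g_{\hat\theta},\theta)\big]\le C\Big(\frac{\Lambda}m+\frac{H^3}{m^{3/2}}\Big).$$
*In particular, $e_m\le C\Lambda/m$ for $m\ge H^5$.*

*Proof.* Given $K$, the variables $\theta$ and $\hat\theta$ are independent and identically distributed. Hence they are exchangeable. Put $\xi=\hat\theta-\theta$. By Lemma 1,
$$\mathbb E[f(\theta)-J(g_{\hat\theta},\theta)]=\mathbb E[f(\hat\theta)-J(g_\theta,\hat\theta)]=-\mathbb E[\xi D_\theta(\hat\theta)].$$
By Taylor's formula and (4), this is at most
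$$-\mathbb E[\xi D_\theta(\theta)]+\mathbb E\big[\xi^2|D'_\theta(\theta)|\big]+2H^3\,\mathbb E|\xi|^3.\tag{6}$$
The standard binomial and beta moments give
$$\mathbb E[\xi\,|\,\theta]=\frac{1-2\theta}{m+2},\qquad\mathbb E[\xi^2\,|\,\theta]\le\frac{2\theta(1-\theta)}m+\frac2{m^2},\qquad\mathbb E|\xi|^3\le \frac C{m^{3/2}}.$$

The function $f$ is Lipschitz, and $J(g_\theta,\cdot)$ touches it from below at $\theta$. Therefore $f'(\theta)=D_\theta(\theta)$ almost everywhere, and
$$\mathbb E\,D_\theta(\theta)=f(1)-f(0)\le1 .$$
It follows that the first term of (6) is at most $1/m$. Since $\theta(1-\theta)\kappa(\theta)\le C\Lambda$, Lemma 2 and (4) bound the second term by $C\Lambda/m+2H^2/m^2$. The third term is at most $CH^3m^{-3/2}$. ∎

## IV. Worst-Case Examples

### A. Inventory Example

Consider a stock level in $\{0,1,2,\dots\}$ that starts at $L$. The level $0$ is absorbing and yields the reward $r_0$. Every positive level yields a reward $r_1\ge r_0$ and then moves up or down by one.

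A *contract* $\tau\in[0,1]$ sets the probability of moving up. This probability is $(1-\tau)/2$ under the baseline action and $(2-\tau)/2$ under every other action. If a non-baseline action is always recommended, the stock is a random walk with drift $\delta=\theta-\tau$. For $|\delta|<1$, its hitting time $T_0$ of zero satisfies
$$h(\delta):=\mathbb E\lambda^{T_0}=z(\delta)^L,\qquad z(\delta)=\frac{\lambda(1-\delta)}{1+S(\delta)},\qquad S(\delta)=\sqrt{1-\lambda^2(1-\delta^2)} .$$
Here $z(\delta)$ is the root in $(0,1)$ of $2z=\lambda[(1+\delta)z^2+1-\delta]$. The return is
$$W_\tau(\theta)=r_1-(r_1-r_0)\,h(\theta-\tau).\tag{7}$$
This expression is nondecreasing in the initial stock, so it solves (1) and is the optimal return.

Making a high level $L'$ absorbing gives a finite MDP. It changes the return from $L$ of every policy by at most $\lambda^{L'-L}$. We may therefore prove lower bounds for the unbounded stock and truncate afterward.

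Put $a=\sqrt{1-\lambda^2}$, so that $1/H\le a^2\le2/H$ and $a\le\sqrt3/2$. Direct calculation gives
$$z(0)=e^{-\operatorname{artanh}a}\ge e^{-2a},\qquad-\frac{z'(\delta)}{z(\delta)}=\frac{1+\delta/S(\delta)}{1-\delta^2}>0 .$$
Thus $h$ is decreasing. Write $h(\delta)=h(0)e^{-L\Gamma(\delta)}$, where $\Gamma(\delta)=\ln(z(0)/z(\delta))$. Since $S\ge a$, we have $|\Gamma'(\delta)-1|\le2|\delta|/a$ for $|\delta|\le a/20$. Hence
$$|\Gamma(\delta)-\delta|\le\frac{\delta^2}a\le\frac{|\delta|}{20}\qquad\text{for }|\delta|\le \frac a{20}.\tag{8}$$

We now choose the rewards so that the best contract is $\tau=\theta$, as in a proper scoring rule [11]. The logarithm in the next lemma comes from making stock-outs rare.

**Lemma 4.** *Let $I=[1/2,13/24]$. For every $\lambda\in[1/2,1)$, there is a family of systems indexed by $\tau\in I$, with rewards in $[0,1]$, whose optimal returns $W_\tau(\theta)$ are continuous on $I^2$ and satisfy*
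$$W_\theta(\theta)-W_\tau(\theta)\ge c\min\{\Lambda(\theta-\tau)^2,\ |\theta-\tau|\},\qquad\theta,\tau\in I.\tag{9}$$

*Proof.* First suppose that $H\ge H_0$, where $H_0$ is a sufficiently large absolute constant. Let $L$ be the largest integer with $Lz(0)^L\ge1$. The integer $\lceil1/a\rceil$ has this property when $a\le e^{-4}$, so $L\ge1/a$.

By maximality, $(L+1)z(0)^{L+1}<1$. Together with $z(0)\geq e^{-2a}$, this implies
$$s:=Lh(0)\in[1,2],\qquad La\ge\tfrac14\ln(1/a).$$
Therefore $L\ge c\Lambda$, and we can make $La$ as large as needed by the choice of $H_0$.

Take $r_1=(1+\tau)/2$ and $r_0=r_1-1/(2s)$. Then (7) becomes
$$2W_\tau(\theta)=1-\frac1L+\theta-w(\theta-\tau),\qquad w(\delta):=\delta-\frac1L+\frac{h(\delta)}s .$$
Since $w(0)=0$, it suffices to prove
$$w(\delta)\ge\tfrac14\min\{L\delta^2,|\delta|\}\qquad\text{for }|\delta|\le1/24.$$

*Case 1: $|\delta|\le a/20$.* With $y=L\Gamma(\delta)$,
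$$w(\delta)=\delta-\Gamma(\delta)+\frac{e^{-y}-1+y}L .$$
For all real $y$, we have $e^{-y}-1+y\ge\frac13\min\{y^2,|y|\}$. By (8), the fraction is at least $0.3\min\{L\delta^2,|\delta|\}$. When $La\ge20$, (8) also gives $|\delta-\Gamma(\delta)|\le0.05\min\{L\delta^2,|\delta|\}$. The claim follows.

*Case 2: $\delta>a/20$.* When $La\ge40$, we have $w(\delta)\ge\delta-1/L\ge\delta/2$.

*Case 3: $\delta=-d$ with $a/20<d\le1/24$.* Here $w(-d)\ge h(-d)/s-2d$, so it suffices to show that $h(-d)/s\ge3d$.

If $d\le L/H$, then monotonicity of $h$ and (8) give, for large $La$,
$$\frac{h(-d)}s\ge\frac{e^{La/25}}L\ge\frac{3(La)^2}L\ge\frac{3L}H\ge3d .$$
If $d>L/H$, then $\mathbb ET_0=L/d<H$. Jensen's inequality gives $h(-d)\ge\lambda^H\ge1/4$, and so $h(-d)/s\ge1/8\ge3d$.

It remains to treat $2\le H<H_0$. Here we use a system that pays once and then yields zero forever. The payment is $(1-\tau^2)/2$ under the baseline action and $(1-\tau^2+2\tau)/2$ under every other action. Then
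$$W_\tau(\theta)=\frac{1+\theta^2-(\theta-\tau)^2}{2H},$$
which satisfies (9) because $H$ and $\Lambda$ are bounded. ∎

### B. Matching Lower Bounds

**Theorem 3.** *Fix $\lambda\in[1/2,1)$, $N\ge1$, and $m\ge H^5$. Each of the following holds for some finite MDP and baseline law:*

1. $\ell_N\ge c\min\{1/N,\ \Lambda/N^2\}$*, even if menus may contain randomized history-dependent policies;*
2. $\ell_N^{\rm all}\ge c\min\{1,\ \sqrt H/N\}$*;*
3. $e_m\ge c\Lambda/m$*.*

*Proof.* *Part 1.* Take contracts $\tau_0,\dots,\tau_N\in I$ with spacing $1/(24N)$. The initial state has zero reward. At this state, the baseline action leads to an absorbing state with zero reward, and action $j$ leads to the system of Lemma 4 with index $\tau_j$. Then $f(\theta)=\lambda\theta\max_jW_{\tau_j}(\theta)$.

At time zero, a policy recommends at most one action with probability greater than $1/2$. Given $N$ policies, there is thus an index $j$ that each of them recommends with probability at most $1/2$. At $\theta=\tau_j$, we have $\lambda\theta\geq1/4$. Recommending the baseline action is no better than recommending a wrong contract. Hence, by (9), every policy in the menu loses at least
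$$\frac c8\min\Big\{\frac{\Lambda}{(24N)^2},\ \frac1{24N}\Big\}.$$

*Part 2.* Let $\theta_i=\frac12+\frac i{2N}$ for $0\le i\le N$, and let $\tau_j=(\theta_{j-1}+\theta_j)/2$ for $1\le j\le N$. Use the inventory systems with $L=\lceil1/a\rceil$, $r_0=0$, and $r_1=1$. For these systems, $h(0)\ge e^{-4}$.

Add states $x_1,\dots,x_N$ with zero reward and two actions. At $x_j$, the baseline action leads to an absorbing state with reward $1-h(0)$. The other action leads to the inventory system with contract $\tau_j$.

At level $\theta_i$, the contract is the optimal recommendation at $x_j$ exactly when $j\le i$. These $N+1$ patterns are distinct, so any menu of $N$ laws misses one of them. At the corresponding level, each law in the menu loses at least $\frac14|h(\delta)-h(0)|$ from some state, where $|\delta|\ge1/(4N)$.

Put $\delta_1=\min\{1/(4N),a/20\}$. By (8), $L|\Gamma(\pm\delta_1)|\le1$, and therefore
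$$|h(\pm\delta_1)-h(0)|\ge cL\delta_1\ge c\min\{1,\sqrt H/N\}.$$
Monotonicity of $h$ completes this part.

*Part 3.* Use the system of Part 1 with a fine grid of contracts. By continuity, $f(\theta)$ is then as close as we wish to $\lambda\theta W_\theta(\theta)$, uniformly on $I$. Let $\hat\tau$ be the contract recommended by the selected law. If that law recommends the baseline action, let $\hat\tau$ be any contract.

The posterior density of $\theta$ given $K=k$ is $(m+1)\binom mk\theta^k(1-\theta)^{m-k}$. On $I$, it is at most $C\sqrt m$ for every $k$. Choosing $\delta=c_1/\sqrt m$ with a small absolute constant $c_1\le1$ gives
$$\mathbb P\big(\theta\in I,\ |\theta-\hat\tau|>\delta\big)\ge\frac1{24}-2C\delta\sqrt m\ge\frac1{48}.$$
Since $m\ge H^5$, we have $\Lambda\delta\le1$. For a sufficiently fine grid, (9) now gives an expected loss of at least $c\Lambda\delta^2$. ∎

**Remark 2.** Part 1 uses $N+2$ actions. For menus of laws, three actions suffice whenever $N<2^{\lfloor H\rfloor}$. Replace the initial state by a binary tree of depth $\lceil\log_2(N+1)\rceil$, with zero rewards and with the contracts at its leaves. In the tree, the baseline action waits and the other two actions descend. For $\theta\in I$, each level multiplies all contract values by
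$$\frac{\lambda\theta}{1-\lambda+\lambda\theta}\ge\frac1{1+4/H}.$$
The total factor is at least $e^{-4}$, so the same argument applies.

### C. Exact Menus

A menu of all $|\mathcal U|^{|\mathcal X|}$ laws has zero loss. The last example shows that this count is tight up to a constant factor in the exponent. Exponentially many breakpoints are known in parametric linear programming [12], and we borrow the repeated folding used for neural networks in [13].

**Theorem 4.** *For every $\lambda$, $n\ge2$, and $d\ge1$, there is a system with $n+1$ actions and $3d+5$ states in which $\ell_N=0$ requires $N\ge n^d$.*

*Proof.* Let $\zeta:[0,1]\to[0,1]$ take the values $0,1,0,\dots$ at $0,1/n,2/n,\dots$ and be linear in between. Put
$$F_2(y)=2n\sum_{i=1}^{n-1}(y-i/n)^+,\qquad F_1=F_2+\zeta .$$
Both functions are convex, and each is a maximum of $n$ affine functions.

The states are $x_0$, an absorbing state $o$, and $p_k,q_k,s_k$ for $0\le k\le d$. The reward is one at $s_0$, and at $p_0$ under a non-baseline action. All other rewards are zero. The transitions are as follows.

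- Every action in layer $0$ leads to $o$, as does the baseline action in every layer.
- The non-baseline actions at $s_{k+1}$ lead to $s_k$.
- The non-baseline actions at $p_{k+1}$ correspond to the affine pieces $\alpha y+\beta$ of $F_1$. Such an action leads to $p_k,q_k,s_k,o$ with respective probabilities
$$\frac14+\frac{c_{k+1}}{c_k}\alpha,\qquad\frac14-\frac{c_{k+1}}{c_k}\alpha,\qquad\frac14+c_{k+1}\beta,\qquad\frac14-c_{k+1}\beta .$$
The actions at $q_{k+1}$ are defined in the same way from $F_2$. Here $c_0=1$, and $c_{k+1}>0$ is small enough for all these numbers to be nonnegative.
- Every action at $x_0$ leads to $p_d$ or $q_d$ with equal probabilities.

Under any law, the return from a state in layer $k$ is $(1-\lambda)(\lambda\theta)^k$ times an affine function of $\theta$. For $\theta>0$, let $\bar p_k$ and $\bar q_k$ be the optimal returns from $p_k$ and $q_k$, divided by this factor. They are convex and piecewise linear. The corresponding quantity at $s_k$ is one.

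We claim that $\bar p_k-\bar q_k=c_k\zeta^{k}$, where $\zeta^k$ is the $k$-fold composition. This holds for $k=0$, since $\bar p_0=\theta$ and $\bar q_0=0$. If it holds for $k$, then (1) gives
$$\bar p_{k+1}=\frac{\bar p_k+\bar q_k+1}4+c_{k+1}F_1(\zeta^k),\qquad \bar q_{k+1}=\frac{\bar p_k+\bar q_k+1}4+c_{k+1}F_2(\zeta^k).$$
Subtracting proves the claim for $k+1$.

The function $\zeta^d$ has $n^d-1$ kinks. At each of them, $\bar p_d$ or $\bar q_d$ has a kink. Both are convex, so $\bar p_d+\bar q_d$ has at least $n^d$ distinct affine pieces.

After division by $\frac12\lambda(1-\lambda)(\lambda\theta)^d$, the optimal return from $x_0$ is $\bar p_d+\bar q_d$, while the return of each law is affine. A finite menu with zero loss must therefore contain a different law for every piece. ∎

## V. Concluding Remarks

The optimal recommendation can change exponentially often as adherence varies. Nevertheless, $O(H^{1/4}\sqrt{\ln H/\epsilon})$ laws serve every adherence level to accuracy $\epsilon$, and $O(1/\epsilon)$ laws suffice for any horizon. The smaller of these two orders is optimal. Both bounds rest on the nonnegativity of the advantage of optimal advice over the baseline.

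Several questions remain open. We determined the estimation loss only for $m\ge H^5$, and we do not expect this threshold to be sharp. The lower bounds use large state spaces, so the joint dependence on $N$, $H$, and $|\mathcal X|$ is not settled. It would also be useful to learn a menu when the dynamics are unknown, as in [2], and to allow the adherence level to vary with the state.

## References

[1] J. Grand-Clément and J. Pauphilet, "The best decisions are not the best advice: Making adherence-aware recommendations," arXiv:2209.01874, 2022.

[2] I. Faros, A. Dave, and A. A. Malikopoulos, "A Q-learning approach for adherence-aware recommendations," arXiv:2309.06519, 2023.

[3] L. Shani, Y. Efroni, and S. Mannor, "Exploration conscious reinforcement learning revisited," in *Proc. ICML*, 2019.

[4] G. Chen, X. Li, C. Sun, and H. Wang, "Learning to make adherence-aware advice," in *Proc. ICLR*, 2024.

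[5] D. Bertsimas and C. Caramanis, "Finite adaptability in multistage linear optimization," *IEEE Trans. Automatic Control*, vol. 55, 2010.

[6] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

[7] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

[8] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. ICML*, 2002.

[9] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[10] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Mathematics of Operations Research*, vol. 39, 2014.

[11] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. American Statistical Association*, vol. 66, 1971.

[12] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, 1980.

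[13] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.
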